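\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,titlesec}
\titlelabel{\thetitle.\quad}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\allowdisplaybreaks

\begin{document}

\title{\bf Qualitative interaction tests with covariate-adaptive randomization and enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment-covariate interaction changes the best treatment only if it is qualitative, meaning that some subgroups benefit and others are harmed. We measure such an interaction by the gain from tailoring treatment to the subgroup, and determine up to constants the smallest gain that a trial can detect. There are $K$ subgroups with arbitrary unknown prevalences, and the outcomes are restricted only by a known bound on their conditional second moments. With $n$ consecutive patients, the answer is $\{K/(n\log^3K)\}^{1/2}+K/(n\log K)$, capped at one. No randomization method improves this order. Tests with finite-sample level attain it under every sequential method whose assignment probabilities are known and bounded away from zero and one. They also attain it under block randomization, if the strata are the subgroups or are not too small. If the $n$ patients can be chosen from $N$ who are screened, the answer becomes $n^{-1/2}+\{K/(N\ell^3)\}^{1/2}+K/(N\ell)$, again capped at one, where $\ell=\log(2+nK/N)$. This result needs a condition that holds if $K$ is polynomial in $n$ or $N\ge K\log K$. The optimal enrollment rule uses covariates only, and no response-adaptive design improves its order. With enough screening, the required number of randomized patients does not grow with the number of subgroups.
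\end{abstract}

\section{Introduction}

Subgroups are examined in a randomized trial mainly to learn whether different patients should be treated differently. An effect that varies in size but keeps its sign leaves the better treatment unchanged. The recommendation changes only under a \emph{qualitative} interaction, in which the treatment helps at some levels of a baseline covariate and harms at others \citep{gail1985}. Cross-classifying even a few patient characteristics produces many levels, most of them thinly populated. It is therefore important to know how large a qualitative interaction must be before a trial can reveal it, and whether a better design would help.

The classical procedures are the likelihood ratio test of \citet{gail1985} and the range test studied by \citet{piantadosi1993}. \citet{zhao2019} gained power by setting aside subgroups whose estimates point firmly in the other direction. \citet{dukes2024} developed nonparametric tests based on the value of individualized treatment rules. These studies do not determine the best possible power when the number of subgroups is large.

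Most trials use covariate-adaptive randomization, such as stratified blocks \citep{zelen1974}, stratified biased coins \citep{efron1971} or minimization \citep{pocock1975}. Building on \citet{bugni2018}, \citet{zhang2023} gave a model-free theory of interaction tests under these methods, for a fixed number of subgroups and the null hypothesis of equal effects. They found that the limiting behavior of a stratified-adjusted test does not depend on the randomization method, and that valid testing does not require stratifying on the subgroup factor. They named low power and multiplicity as remaining difficulties of subgroup analysis. Their argument needs many patients in every subgroup, so it does not say what design can contribute when those difficulties are most severe. Adaptive enrichment designs also control which patients enter the trial \citep{simon2013,wei2023}, but they aim to select a promising subgroup.

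The closest results on optimal rates concern Gaussian models. \citet{juditsky2002} showed that testing the positivity of a smooth signal is as hard as estimating it, up to logarithmic factors. For testing whether a $K$-dimensional normal mean lies in an orthant, \citet{blanchard2018} placed the Euclidean separation rate between $\{K/(n\log^3K)\}^{1/2}$ and $(K/n)^{1/2}$. These models have no unknown prevalences, treatment assignment or enrollment.

In this study we determine the detection limit for qualitative interaction, logarithmic factors included, assuming only a known bound on the conditional second moments of the outcomes. For a trial of $n$ consecutive patients, the smallest detectable gain from personalization is of order $\min\{1,r(n,K)\}$, where
\begin{equation}\label{eq:rate}
r(n,K)=\Big(\frac{K}{n\log^3K}\Big)^{1/2}+\frac{K}{n\log K}.
\end{equation}
The lower bound holds for every randomization method. We attain it under biased-coin methods with known probabilities, and under stratified blocks when the strata are the subgroups or are not too small. Among these methods, the choice of randomization affects only constants.

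Enrollment has a much larger effect. Suppose that $N$ patients are screened and at most $n$ are randomized. Under a mild condition relating $n$, $N$ and $K$, the limit over all designs is of order $\min\{1,r(n,N,K)\}$, where
\begin{equation}\label{eq:rate2}
r(n,N,K)=\frac1{\sqrt n}+\Big(\frac{K}{N\ell^3}\Big)^{1/2}+\frac{K}{N\ell},\qquad \ell=\log\Big(2+\frac{nK}{N}\Big).
\end{equation}
In particular, randomizing a suitably chosen fraction $K^{-1/2}$ of the screened patients is as good, up to a constant, as randomizing all of them.

Several of our tools are borrowed. Polynomial approximation and moment matching were developed for nonsmooth functionals by \citet{lepski1999}, \citet{cai2011} and \citet{wu2019}, and our priors refine those of \citet{juditsky2002}. Splitting frequent levels is due to \citet{diakonikolas2016}. Sampling more subgroups at smaller depths is Levin's work investment strategy \citep[see][]{goldreich2017}. Two further arguments handle the design. A sum over the roots of a polynomial keeps the test statistic unbiased when strata contain only a few blocks. A bound for stopped likelihoods, related to the inequalities of \citet{carlen1991}, extends moment matching to response-adaptive enrollment.

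Section \ref{sec:frame} sets out the framework. Section \ref{sec:coin} gives the test for biased-coin methods and the lower bound, and Section \ref{sec:block} treats stratified blocks. Section \ref{sec:enroll} extends the theory to enrollment, and Section \ref{sec:disc} discusses its limits. All proofs are in the appendices.

\section{Framework and notation}\label{sec:frame}

Let $W_i=(Y_i(1),Y_i(0),Z_i)$, $i=1,2,\dots$, be independent and identically distributed, where $Y_i(a)$ is the potential outcome in arm $a$ and $Z_i$ contains the baseline covariates. Unit $i$ receives $A_i\in\{0,1\}$, and we observe $Y_i=Y_i(A_i)$. A superscript $(n)$ collects the first $n$ units. The covariate of interest $X_i\in\{1,\dots,K\}$, $K\ge2$, and the stratum label $S_i\in\mathcal S$ are functions of $Z_i$. Stratum $s$ has probability $p(s)$ and contains $n(s)$ units, of which $n_a(s)$ are in arm $a$.

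Write $p_x=\pr(X_i=x)$, $\tau_x=E\{Y_i(1)-Y_i(0)\mid X_i=x\}$ and $\theta_x=p_x\tau_x$, with $\tau_x=0$ if $p_x=0$. With $t_\pm=\max(\pm t,0)$, define
\[
G^+=\sum_x(\theta_x)_+,\qquad G^-=\sum_x(\theta_x)_-,\qquad G=\min(G^+,G^-).
\]
Then
\[
G=E\Big[\max_aE\{Y_i(a)\mid X_i\}\Big]-\max_aE\{Y_i(a)\}.
\]
Thus $G$ is the gain of the best rule based on $X_i$ over the best single treatment. The null hypothesis of no qualitative interaction is $H_0:G=0$.

\begin{assumption}\label{a:mom}
$E\{Y_i(a)^2\mid X_i=x\}\le1$ for $a\in\{0,1\}$ and every $x$ with $p_x>0$.
\end{assumption}

\begin{assumption}\label{a:coin}
Units are assigned in order of arrival. Given the past and $W_i$, unit $i$ is treated with a known probability $e_i\in[\eta,1-\eta]$, where $\eta>0$. This probability may depend on $Z_i$, on the data from earlier units and on auxiliary randomization.
\end{assumption}

\begin{assumption}\label{a:block}
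$W^{(n)}\Perp A^{(n)}\mid S^{(n)}$, and $\min_an_a(s)\ge\lfloor n(s)/b\rfloor$ for all $s\in\mathcal S$, where $b\ge2$ is a known integer.
\end{assumption}

Any known bound on the conditional second moments reduces to Assumption \ref{a:mom} by rescaling. It implies $|\tau_x|\le2$ and $G\le1$. Assumptions \ref{a:coin} and \ref{a:block} are alternatives. The former covers simple randomization, stratified biased coins, minimization with a biased coin, and response-adaptive methods with truncated probabilities. The latter covers stratified blocks of size at most $b$ that contain both arms.

Fix $\alpha\in(0,1/2)$. A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every law that satisfies Assumption \ref{a:mom} and $H_0$. It \emph{detects the gain} $\rho$ if it rejects with probability at least $1-\alpha$ under every law that satisfies Assumption \ref{a:mom} and $G\ge\rho$. These are finite-sample requirements, and they do not restrict the prevalences.

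\section{Qualitative interaction tests under biased-coin methods}\label{sec:coin}

\subsection{Polynomial interaction test}

We describe a rule that \emph{declares harm}, that is, asserts $G^->0$. The same rule applied to $-Y_i$ declares benefit. Every test in this paper rejects $H_0$ when both are declared. The rule has three steps and a parameter $\delta\in(0,1/2)$.

\emph{Step 1: splitting.} Let $\hat p_x$ be the frequency of level $x$ among the first $n_0=\lceil n/2\rceil$ units. Divide level $x$ into $J_x=1+\lfloor K\hat p_x\rfloor$ cells. Give each later unit of that level one of these cells, $U_i$, uniformly at random. There are at most $M=2K$ cells. A cell $u$ of level $x$ has probability $p_u=p_x/J_x$, and we put $\theta_u=\theta_x/J_x$. Splitting leaves $G^+$ and $G^-$ unchanged. Let
\[
\bar p=2/K+8\log(K/\delta)/n_0 .
\]

\emph{Step 2: localization.} Let $R$ be the smallest odd integer not below $8\log(M/\delta)$, and put
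\[
m=\Big\lfloor\frac{n-n_0}{2R}\Big\rfloor,\qquad w=\Big(\frac{8\bar p}{\eta m}\Big)^{1/2}.
\]
Group the later units into consecutive batches of size $m$. Batch $l$ estimates $\theta_u$ by
\begin{equation}\label{eq:V}
V_{lu}=\frac1m\sum_{i\in\text{batch }l}\psi_iI(U_i=u),\qquad \psi_i=\frac{A_iY_i}{e_i}-\frac{(1-A_i)Y_i}{1-e_i}.
\end{equation}
Let $\tilde\theta_u$ be the median over the first $R$ batches, and let $\mathcal A=\{u:|\tilde\theta_u|\le w\}$ collect the cells whose sign remains in doubt.

\emph{Step 3: aggregation.} Let $k=1+\lfloor\log_{100}M\rfloor$, so that $k\le R$. The Chebyshev polynomial of degree $k$ is $T_k(y)=2^{k-1}\prod_{l=1}^k(y-z_l)$, where $z_l=\cos\{(2l-1)\pi/(2k)\}$. Number the next $k$ batches $1,\dots,k$, and use a different batch in each factor:
\begin{equation}\label{eq:H}
H=\sum_{u\in\mathcal A}\Big\{2^{k-1}\prod_{l=1}^k\Big(1-\frac{V_{lu}}w-z_l\Big)-1\Big\}.
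\end{equation}
Declare harm if some $\tilde\theta_u<-w$, or if $H>10M/\sqrt\delta$. Here and below, a rule whose batch size is zero declares nothing.

In a linear statistic, small benefits can cancel small harms. In \eqref{eq:H}, cell $u$ contributes $T_k(1-\theta_u/w)-1$ on average. This lies in $[-2,0]$ for $0\le\theta_u\le2w$, and is at least $k^2|\theta_u|/w$ for $\theta_u<0$. An average harm of order $w/k^2$ per cell is therefore visible, although a single cell is resolved only to within $w$.

\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:mom} and \ref{a:coin}, for all $n\ge1$ and $K\ge2$, the polynomial interaction test with $\delta=\alpha/6$ has level $\alpha$ and detects the gain $Cr(n,K)$. The constant $C$ depends only on $\alpha$ and $\eta$.
\end{theorem}

\subsection{Lower bound for all randomization methods}

\begin{theorem}\label{t:lower}
There is $c>0$, depending only on $\alpha$, such that for all $n\ge1$ and $K\ge2$, no level-$\alpha$ test based on $n$ units detects the gain $c\min\{1,r(n,K)\}$. This holds even if the test observes both potential outcomes of every unit.
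\end{theorem}

Any randomization method can be simulated from both potential outcomes, so Theorem \ref{t:lower} applies to all of them. The first term of \eqref{eq:rate} dominates when $n\ge K\log K$. The second term shows that a fixed gain can be detected with of order $K/\log K$ patients, which for large $K$ is fewer than one per subgroup.

\begin{remark}
The Gail--Simon test does not attain \eqref{eq:rate}, even with equal prevalences and independent normal estimates of known standard error $\mathrm{se}\asymp(K/n)^{1/2}$. It rejects only if the sum of the squared negative standardized estimates exceeds a critical value $\{1/2+o(1)\}K$. Let half of the standardized effects be $-0.3$ and half be $3$. The sum divided by $K$ then converges to about $0.39$, so the power tends to zero, although $G=0.15\,\mathrm{se}$. The order $(K/n)^{1/2}$ is also that of the minimax regret for learning the treatment rule \citep{kitagawa2018}.
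\end{remark}

\section{Qualitative interaction tests under stratified blocks}\label{sec:block}

\subsection{Strata that are not too small}

Block randomization makes some assignments with certainty, so \eqref{eq:V} is no longer unbiased. When strata are not too small, we can extract a simply randomized trial from the data. Let $n'=\lfloor n/(8b)\rfloor$. For $i=1,\dots,n'$, toss a fair coin $A_i^*$ and take the earliest unused unit with stratum $S_i$ and arm $A_i^*$. If no such unit remains, do not reject. Otherwise apply the polynomial test to the $n'$ extracted units, with $e_i=1/2$ and $\delta=\alpha/12$.

\begin{theorem}\label{t:add}
Under Assumptions \ref{a:mom} and \ref{a:block}, this test has level $\alpha$. It rejects with probability at least $1-\alpha$ if $G\ge Cr(n,K)$ and $n\min_sp(s)\ge C\log(2|\mathcal S|)$. The constant $C$ depends only on $\alpha$ and $b$.
\end{theorem}

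This covers an additional covariate with arbitrarily many levels in a trial with a few strata.

\subsection{Stratification on the covariate of interest}\label{sec:strat}

Now let $S_i=X_i$, so that strata can be arbitrarily small. Put $\delta=\alpha/10$ and $\lambda=24b\log(2K/\delta)/n$. Call level $x$ \emph{rare} if its frequency among the first $n_0=\lceil n/2\rceil$ units is at most $2\lambda$.

For the levels that are not rare, extract a trial as above, following the labels $X_{n_0+1},\dots,X_{n_0+n'}$. When a label is rare, record the outcome zero and take no unit. Apply the rule of Section \ref{sec:coin} to this trial, unless the units run out.

The rare levels need a different idea. Estimating $(p_x\tau_x)^j$ calls for $j$ independent treatment contrasts, whereas $j$ units of a stratum guarantee only $\lfloor j/b\rfloor$. We therefore change variables. For $t\in[-2,2]$, let $y_1(t)\le\dots\le y_b(t)$ be the roots of
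\begin{equation}\label{eq:roots}
2(-1)^{b-1}T_b\big[y-\cos\{\pi/(2b)\}\big]=t .
\end{equation}
By Lemma \ref{l:roots}, the roots are real, $y_1(t)$ has the sign of $t$, and the others are positive. Moreover, $\sum_vy_v(t)^j$ is a polynomial in $t$ of degree at most $\lfloor j/b\rfloor$.

For this part of the rule, let $k=1+\lfloor\log_{10^4}K\rfloor$, $m=\lfloor(n-n_0)/k\rfloor$ and $w=4\lambda$. Let $\hat p_{lx}$ be the frequency of $x$ in the $l$th batch of $m$ units after unit $n_0$. Define coefficients $\beta_{xj}$ by
\begin{equation}\label{eq:Psi}
\Psi_x(t)=\sum_{v=1}^b2^{k-1}\prod_{l=1}^k\Big\{1-\frac{\hat p_{lx}y_v(t)}w-z_l\Big\}=\sum_j\beta_{xj}t^j .
\end{equation}
At most $n(x)$ of the $\hat p_{lx}$ are nonzero, so $\Psi_x$ has degree at most $\lfloor n(x)/b\rfloor$. Let $D_{xj}$ be the outcome of the $j$th treated unit minus that of the $j$th control unit in stratum $x$. Assumption \ref{a:block} supplies all the contrasts needed to compute
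\[
H'=\sum_{x\text{ rare}}\Big(\sum_j\beta_{xj}D_{x1}\cdots D_{xj}-b\Big),
\]
where an empty product is one. Declare harm if the extracted trial does so, or if $H'>100bK/\sqrt\delta$.

\begin{theorem}\label{t:strat}
Under Assumptions \ref{a:mom} and \ref{a:block} with $S_i=X_i$, for all $n\ge1$ and $K\ge2$, this test has level $\alpha$ and detects the gain $Cr(n,K)$. The constant $C$ depends only on $\alpha$ and $b$.
\end{theorem}

\begin{remark}
By Theorems \ref{t:upper}, \ref{t:lower} and \ref{t:strat}, simple randomization and blocks stratified on the subgroup factor have detection limits of the same order. This remains true when most subgroups are too small to complete a block.
\end{remark}

\section{Extension to covariate-adaptive enrollment}\label{sec:enroll}

\subsection{Enrollment rule and test}

Suppose that covariates are recorded for $N$ screened units, and that at most $n\le N$ of them can be enrolled. Only enrolled units are randomized and yield outcomes. Recall that $\ell=\log(2+nK/N)$.

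\begin{assumption}\label{a:size}
$\log K\le a_0(\ell+N/K)$ for a constant $a_0$.
\end{assumption}

This holds with $a_0=1$ if $N=n$ or $N\ge K\log K$. It holds with $a_0=2a_1$ if $K\le n^{a_1}$, as one sees by comparing $N/K$ with $\sqrt n$.

The rule enrolls many patients from a few random cells, and progressively fewer patients per cell from progressively more cells. Put
\[
\delta=\alpha/26,\qquad\kappa=\max(1,nK/N),\qquad N_1=nK/\kappa,\qquad q=\delta\kappa/K .
\]
Carry out Step 1 with $n_0=\lceil N/2\rceil$, enrolling none of these units. For $j=0,1,\dots$, let $R_j$ be the smallest odd integer not below $8\log(4^{j+1}\kappa)$, and put
\[
m_j=\Big\lfloor\frac{2^{-3j/2}N_1}{8R_j}\Big\rfloor,\qquad w_j=\Big(\frac{8\bar p}{\eta m_j}\Big)^{1/2}.
\]
Form a set $\mathcal U_j$ by including each cell independently with probability $\min(1,2^jq)$.

Stage $j$ is run if $m_j\ge1$. It screens $R_j$ batches of $m_j$ units and enrolls those whose cell is in $\mathcal U_j$. For these cells it computes the medians of \eqref{eq:V}, with $m=m_j$. Stage 0 continues for $k=1+\lfloor\log_{100}M\rfloor$ further batches, where now $M=2\kappa$. It computes \eqref{eq:H} with $w=w_0$ and $\mathcal A=\{u\in\mathcal U_0:|\tilde\theta_u|\le w_0\}$.

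Declare harm if a median at some stage $j$ is below $-w_j$, or if $|\mathcal U_0|\le M$ and $H>10M/\sqrt\delta$. If the rule calls for more than $n$ enrollments, stop without rejecting.

\begin{theorem}\label{t:enroll}
Let Assumptions \ref{a:mom} and \ref{a:size} hold, and let the enrolled units be randomized as in Assumption \ref{a:coin}. The design screens at most $N$ units and enrolls at most $n$. Its test has level $\alpha$ and detects the gain $Cr(n,N,K)$, where $C$ depends only on $\alpha$, $\eta$ and $a_0$.
\end{theorem}

\subsection{Lower bound for all designs}

By an \emph{adaptive design} we mean any procedure that sees the covariates of all $N$ units and then enrolls at most $n$ of them, one at a time and in any order. Each unit and its arm may be chosen using all earlier outcomes and auxiliary randomization.

\begin{theorem}\label{t:enrolllower}
Under Assumption \ref{a:size}, no adaptive design admits a level-$\alpha$ test that detects the gain $c\min\{1,r(n,N,K)\}$. The constant $c>0$ depends only on $\alpha$ and $a_0$.
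\end{theorem}

\begin{remark}
Two cases of \eqref{eq:rate2} stand out. If $n\ge NK^{-1/2}$, then Assumption \ref{a:size} holds with $a_0=2$ and $r(n,N,K)\asymp r(N,K)$, the limit when everyone is randomized. If $N\ge K\max(n,\log K)$, then $r(n,N,K)\asymp n^{-1/2}$ for every $K$. This is the order of the smallest detectable overall effect.
\end{remark}

\begin{remark}
The second case extends to a continuous covariate in $[0,1]^d$ that satisfies the analogue of Assumption \ref{a:mom}. Categorize it into $K=J^d$ equal cubes, $J\ge2$. This preserves the moment bound and $H_0$, so the level requires no smoothness. If the conditional effect satisfies $|\tau(x)-\tau(x')|\le L\|x-x'\|_\infty^\gamma$, categorization reduces $G$ by at most $LJ^{-\gamma}$. Take $J\ge(L\sqrt n)^{1/\gamma}$ and $N\ge K\max(n,\log K)$. Then gains of order $n^{-1/2}$ are detected over this class, and the dimension affects only the number screened.
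\end{remark}

\section{Discussion}\label{sec:disc}

We have separated two uses of baseline covariates in the design of a trial. Using them to balance the arms cannot improve the order of the smallest detectable qualitative interaction. Using them to choose whom to enroll can remove its dependence on the number of subgroups, at a screening cost given by \eqref{eq:rate2}. The enrollment rule needs no outcomes, so delayed responses do not affect it. A rejection based on $H$ or $H'$ establishes that personalization has value, but need not identify any harmed subgroup.

Our results concern orders of magnitude. The constants are conservative, and we make no claim that the tests outperform existing ones at the sample sizes of typical trials. We have not treated block randomization with many very small strata other than the subgroups themselves, or enrollment when Assumption \ref{a:size} fails. The best constants, which may depend on the randomization method, also remain unknown.

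\begin{thebibliography}{99}\small
\bibitem[Blanchard et al.(2018)]{blanchard2018} Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electron. J. Stat.}, 12:3713--3735.
\bibitem[Bugni et al.(2018)]{bugni2018} Bugni, F. A., Canay, I. A., and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. \emph{J. Amer. Statist. Assoc.}, 113:1784--1796.
\bibitem[Cai and Low(2011)]{cai2011} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041.
\bibitem[Carlen and Kr\'ee(1991)]{carlen1991} Carlen, E. and Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.}, 19:354--368.
\bibitem[Diakonikolas and Kane(2016)]{diakonikolas2016} Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. In \emph{Proc. 57th IEEE FOCS}, 685--694.
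\bibitem[Dukes et al.(2024)]{dukes2024} Dukes, O., Stensrud, M. J., Brioschi, R., and Hudson, A. (2024). Nonparametric tests of treatment effect homogeneity for policy-makers. arXiv:2410.00985.
\bibitem[Efron(1971)]{efron1971} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417.
\bibitem[Gail and Simon(1985)]{gail1985} Gail, M. and Simon, R. (1985). Testing for qualitative interactions between treatment effects and patient subsets. \emph{Biometrics}, 41:361--372.
\bibitem[Goldreich(2017)]{goldreich2017} Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\bibitem[Juditsky and Nemirovski(2002)]{juditsky2002} Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.}, 30:498--527.
\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018} Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86:591--616.
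\bibitem[Lepski et al.(1999)]{lepski1999} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.
\bibitem[Piantadosi and Gail(1993)]{piantadosi1993} Piantadosi, S. and Gail, M. H. (1993). A comparison of the power of two tests for qualitative interactions. \emph{Stat. Med.}, 12:1239--1248.
\bibitem[Pocock and Simon(1975)]{pocock1975} Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31:103--115.
\bibitem[Rivlin(1990)]{rivlin1990} Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd edition. Wiley.
\bibitem[Simon and Simon(2013)]{simon2013} Simon, N. and Simon, R. (2013). Adaptive enrichment designs for clinical trials. \emph{Biostatistics}, 14:613--625.
\bibitem[Wei et al.(2023)]{wei2023} Wei, W., Ma, X., and Wang, J. (2023). Adaptive experiments toward learning treatment effect heterogeneity. arXiv:2312.06883.
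\bibitem[Wu and Yang(2019)]{wu2019} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883.
\bibitem[Zelen(1974)]{zelen1974} Zelen, M. (1974). The randomization and stratification of patients to clinical trials. \emph{J. Chronic Dis.}, 27:365--375.
\bibitem[Zhang and Ma(2023)]{zhang2023} Zhang, L. and Ma, W. (2023). Interaction tests with covariate-adaptive randomization. arXiv preprint, November 2023.
\bibitem[Zhao et al.(2019)]{zhao2019} Zhao, Q., Small, D. S., and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.}, 114:1291--1304.
\end{thebibliography}

\appendix
\titleformat{\section}{\normalfont\Large\bfseries}{Appendix \thesection}{1em}{}

\section{Proof of the main results}

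The constants $C,c>0$ may change from line to line and depend only on the quantities named in the theorem. We use the following Chernoff bounds for a binomial variable $B$. If $EB=\mu$, then $\pr(B\le\mu/2)\le e^{-\mu/8}$. If $EB\le\mu$, then $\pr(B\ge2\mu)\le e^{-\mu/3}$, and $\pr(B\ge t)\le2^{-t}$ for $t\ge6\mu$.

For an upper bound it suffices, by symmetry, to study the declaration of harm. We show that its probability is at most $\alpha/2$ if $G^-=0$, and at least $1-\alpha/2$ if $G^-$ exceeds the stated gain. Since $G\le1$, a power claim is vacuous for large $C$ whenever the rate is bounded below by a positive constant.

The lower bounds use laws with $Y_i(0)=0$ and $Y_i(1)\in\{-1,1\}$, which satisfy Assumption \ref{a:mom}. Any further covariates are given a fixed conditional law given $X_i$, independently of the outcomes, and act as auxiliary randomization.

\subsection{Proof of Theorem \ref{t:upper}}

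If $m=0$, then $n\le C\log K$ and $r(n,K)\ge c$, so there is nothing to prove. Assume $m\ge1$.

With probability at least $1-\delta$, every level with $p_x>8\log(K/\delta)/n_0$ has $\hat p_x>p_x/2$, and hence $p_x/J_x\le2/K$. Thus
\begin{equation}\label{eq:split}
\pr(\max_up_u>\bar p)\le\delta .
\end{equation}
Condition on the first $n_0$ units, and suppose $\max_up_u\le\bar p$.

Given the past, $W_i$ and $U_i$, the variable $\psi_i$ has mean $Y_i(1)-Y_i(0)$ and second moment at most $\{Y_i(1)^2+Y_i(0)^2\}/\eta$. Hence, given the past alone, the vector $\{\psi_iI(U_i=u)\}_u$ has mean $(\theta_u)_u$. Its second moment matrix is diagonal, with entries at most $2\bar p/\eta$. Martingale differences are orthogonal, so, given the past at the start of batch $l$,
\begin{equation}\label{eq:batch}
E(V_{lu}\mid\text{past})=\theta_u,\qquad\cov\{(V_{lu})_u\mid\text{past}\}\preceq\frac{2\bar p}{\eta m}I=\frac{w^2}4I .
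\end{equation}
Each batch thus errs by more than $w$ in cell $u$ with conditional probability at most $1/4$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:median}
\pr(|\tilde\theta_u-\theta_u|>w)\le e^{-R/8}.
\end{equation}
With probability at least $1-\delta$, all medians are accurate to within $w$. Condition on the past at the end of Step 2, and suppose that they are. Then $|\theta_u|\le2w$ on $\mathcal A$, so Lemma \ref{l:prod} applies. Since $100^k\le100M$, the conditional probability that $H$ differs from its conditional mean by $10M/\sqrt\delta$ or more is at most $\delta$.

If $G^-=0$, no median is below $-w$, and the conditional mean of $H$ is nonpositive. Harm is therefore declared with overall probability at most $3\delta$.

For the power, note that either some median is below $-w$, or $\mathcal A$ contains every cell with $\theta_u<0$. In the latter case, the conditional mean of $H$ is at least $20M/\sqrt\delta$ provided that
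\begin{equation}\label{eq:enough}
\sum_u(\theta_u)_-\ge(2+20/\sqrt\delta)\,Mw/k^2 .
\end{equation}
Harm is then missed with overall probability at most $3\delta$. Finally, $k\ge c\log K$ and $m\ge cn/\log K$, so
\[
\frac{Mw}{k^2}\le\frac{CK}{\log^2K}\Big\{\Big(\frac1K+\frac{\log K}n\Big)\frac{\log K}n\Big\}^{1/2}\le Cr(n,K).
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{t:lower}}

\emph{A two-point bound.} Take two levels of probability $1/2$, with $\tau_2=1$ and $\tau_1\in\{0,-t\}$. The gains are $0$ and $t/2$. Each observed outcome adds at most $t^2$ to the Kullback--Leibler divergence of the second law from the first, even when units are chosen adaptively. For $t=(1-2\alpha)/\sqrt n$, Pinsker's inequality makes the total variation distance less than $1-2\alpha$. Thus no level-$\alpha$ test using the outcomes of $n$ units detects the gain $c/\sqrt n$. This proves the theorem for $K\le K_0$, where $K_0$ is any constant. Let $K>K_0$.

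\emph{A Poisson experiment.} Put $\delta=(1-2\alpha)/5$, $k=\lceil2\log_2(K/\delta)\rceil$, $\mu=n/K$ and
\[
w=\min\big\{\max(\sqrt{k\mu},k)/25,\ k^2\mu\big\},\qquad\epsilon=w/k^2\le\mu .
\]
Take $\nu_0,\nu_1$ from Lemma \ref{l:prior}, and draw $\vartheta_1,\dots,\vartheta_{K-1}$ independently from one of them. At level $x<K$, observe independent Poisson numbers of units with $Y(1)=1$ and $Y(1)=-1$, with means $\mu+\vartheta_x$ and $\mu$. At level $K$, observe a Poisson number of units with $Y(1)=1$, with mean $C_1n$.

Let $\Lambda=C_1n+\sum_{x<K}(2\mu+\vartheta_x)\ge C_1n$. Given the $\vartheta_x$ and the total count, the units in random order are an independent sample from a law with
\[
\theta_x=\vartheta_x/\Lambda\quad(x<K),\qquad\theta_K=C_1n/\Lambda .
\]
Choose $C_1$ so that the total count is at least $n$ with probability at least $1-\delta$.

Under $\nu_0$ this law satisfies $H_0$. Under $\nu_1$, the nonnegative variable $\Lambda-C_1n$ has mean at most $30n$, so it is at most $30n/\delta$ with probability at least $1-\delta$. For large $K_0$, at least $K/60$ of the $\vartheta_x$ equal $-\epsilon$, with probability at least $1-\delta$. On these two events,
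\begin{equation}\label{eq:gain}
G\ge c\epsilon/\mu\ge c\min\{1,r(n,K)\}.
\end{equation}

\emph{The two mixtures are close.} Let $\mu'=\mu+w$, and let $L_t$ be the likelihood ratio of the Poisson law with mean $\mu+t$ to that with mean $\mu'$. Under the latter law, $E(L_tL_{t'})=\exp\{(t-w)(t'-w)/\mu'\}$. The first $k$ moments of the priors agree, and $|t-w|\le2w$ on their supports. Therefore
\begin{align*}
E\Big\{\int L_t\,d(\nu_1-\nu_0)(t)\Big\}^2
&=\sum_{j>k}\frac{\{\int(t-w)^j\,d(\nu_1-\nu_0)(t)\}^2}{j!\,(\mu')^j}\\
&\le4\sum_{j>k}\frac{(4w^2/\mu')^j}{j!}\le4\cdot2^{-k}.
\end{align*}
The last step uses $w^2/\mu'\le\min(w^2/\mu,w)\le k/25$, $j!\ge(j/e)^j$ and $4e/25<1/2$. By the Cauchy--Schwarz inequality, the two mixtures for one level are within $2^{-k/2}$ in total variation. The two experiments are thus within $K2^{-k/2}\le\delta$.

Suppose a level-$\alpha$ test detects the gain on the right of \eqref{eq:gain}. Apply it to the first $n$ Poisson units, and accept if there are fewer. It rejects with probability at most $\alpha$ under $\nu_0$, and at least $1-\alpha-3\delta$ under $\nu_1$. This gives $1-2\alpha\le4\delta$, a contradiction.\qed

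\subsection{Proof of Theorem \ref{t:add}}

Given $(S^{(n)},A^{(n)})$, the $W_i$ are independent, each with its conditional law given $S_i$. As in \citet{bugni2018}, we can therefore generate them from lists. For each $(s,a)$, take an infinite list of independent draws from the law of $W_i$ given $S_i=s$. The lists are independent of one another and of $(S^{(n)},A^{(n)})$. The $j$th unit in stratum $s$ and arm $a$ receives the $j$th entry of list $(s,a)$.

Extraction from the infinite lists gives exactly a simply randomized trial of $n'$ independent units. The actual test either agrees with the test on that trial or does not reject. Its level follows from Theorem \ref{t:upper}.

Stratum $s$ is requested fewer than $np(s)/(4b)$ times, and has $n(s)>np(s)/2$, except with probability at most
\begin{equation}\label{eq:runout}
2\exp\{-np(s)/(24b)\}.
\end{equation}
In that case the number of requests is at most $\lfloor n(s)/b\rfloor$, so neither arm runs out. Under the condition of the theorem, \eqref{eq:runout} sums over $s$ to at most $\alpha/2$, and $n'\ge1$. Since $r(n',K)\le16b\,r(n,K)$, Theorem \ref{t:upper} with $\alpha/2$ in place of $\alpha$ gives the power.\qed

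\subsection{Proof of Theorem \ref{t:strat}}

If a batch size is zero, the corresponding part of the rule declares nothing, and $n\le C\log K$ makes the power claim vacuous. We may therefore assume that batch sizes are positive.

Use the lists of the preceding proof, and condition on $X^{(n_0)}$. By the Chernoff bounds, with probability at least $1-\delta$ all rare levels have $p_x\le4\lambda$ and all other levels have $p_x\ge\lambda$. Suppose that this holds.

\emph{Levels that are not rare.} The trial extracted from the infinite lists is simply randomized, with $\theta_x$ replaced by zero at rare levels. By \eqref{eq:runout}, the units run out with probability at most $2Ke^{-n\lambda/(24b)}=\delta$, where this bound is unconditional and covers all levels with $p_x\ge\lambda$. By the proof of Theorem \ref{t:upper}, this part declares harm falsely with probability at most $3\delta$. Apart from running out, it misses harm with probability at most $3\delta$ if $\sum_{x\text{ not rare}}(\theta_x)_-\ge Cr(n,K)$.

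\emph{Rare levels.} Use $k,m,w$ from Section \ref{sec:strat}. We have $m\ge n/(6k)$ and $k\le\log(2K/\delta)$, so $\lambda m\ge4$. The $D_{xj}$, defined from the lists, are independent of one another and of $X^{(n)}$. They satisfy $ED_{xj}=\tau_x$ and $ED_{xj}^2\le4$. Thus
\[
E(H'\mid X^{(n)})=\sum_{x\text{ rare}}\{\Psi_x(\tau_x)-b\}=\sum_{v=1}^bH_v,
\]
where $H_v$ is \eqref{eq:H} computed over the rare levels from $V_{lx}=\hat p_{lx}y_v(\tau_x)$. These vectors are independent over $l$. Their means $p_xy_v(\tau_x)$ are at most $8\lambda=2w$ in absolute value, and their covariance matrices are at most $(16\lambda/m)I\preceq(w^2/4)I$. By Lemmas \ref{l:prod} and \ref{l:roots}, $EH'\le0$ if $G^-=0$, and in general
\begin{equation}\label{eq:raremean}
EH'\ge\frac{k^2}{2b^2w}\sum_{x\text{ rare}}(\theta_x)_--2bK,\qquad\var\{E(H'\mid X^{(n)})\}\le b^2K100^k .
\end{equation}

Given $X^{(n)}$, the summands of $H'$ are independent. By Minkowski's inequality, the one for level $x$ has standard deviation at most $\sum_j2^j|\beta_{xj}|$. Applying fact (d) of Appendix \ref{app:add} to $t\mapsto\Psi_x(2t)$ gives
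\[
\sum_j2^j|\beta_{xj}|\le3^{k+1}b\,2^{k-1}\prod_{l=1}^k(2+2\hat p_{lx}/w).
\]
The factors in the product are independent. Each has mean at most $4$ and variance at most $1/4$, and so second moment at most $17$. With \eqref{eq:raremean}, we obtain
\[
\var H'\le b^2K(100^k+9^{k+1}4^{k-1}17^k)\le b^2K10^{4k}\le10^4b^2K^2 .
\]
By Chebyshev's inequality, this part declares harm falsely with probability at most $\delta$. It misses harm with probability at most $\delta$ if $\sum_{x\text{ rare}}(\theta_x)_-\ge CKw/k^2$. Here $Kw/k^2\le CK/(n\log K)$.

One of the two groups of levels carries at least half of $G^-$. Each type of error therefore has probability at most $5\delta=\alpha/2$.\qed

\subsection{Proof of Theorem \ref{t:enroll}}

\emph{Resources.} Stage $j$ screens at most $2R_jm_j\le2^{-3j/2}N_1/4$ units. Since $N_1\le N$, the stages screen at most $N/2$ units in total. Consider the design without its enrollment cap, using $e_i=1/2$ beyond the cap. Its expected enrollment is at most
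\[
\sum_{j\ge0}2^jq\,2^{-3j/2}N_1/4\le qN_1=\delta n .
\]
The cap thus intervenes with probability at most $\delta$, and can only prevent rejection. We analyze the uncapped design.

\emph{Level.} Bound \eqref{eq:split} still holds; suppose $\max_up_u\le\bar p$. Given the sets $\mathcal U_j$, relations \eqref{eq:batch} and \eqref{eq:median} hold at stage $j$ for the cells in $\mathcal U_j$, with $w_j$ and $R_j$. As $E|\mathcal U_j|\le2^{j+1}\delta\kappa$, some median is inaccurate with probability at most
\[
\sum_{j\ge0}2^{j+1}\delta\kappa/(4^{j+1}\kappa)=\delta .
\]
As in the proof of Theorem \ref{t:upper}, harm is declared falsely with probability at most $3\delta$.

\emph{Power.} Put $r_*=K\{\bar p/(N_1\ell^3)\}^{1/2}$. Assumption \ref{a:size} gives $\bar p\le C(1/K+\ell/N_1)$. Since $K/N_1=\max(K/N,1/n)$, it follows that $r_*\le Cr(n,N,K)$. If $m_0=0$, then $N_1\le C\ell$ and $r_*\ge c\sqrt K/\ell^2\ge c$, so the claim is vacuous. Assume $m_0\ge1$, and define
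\[
\bar w_j=\Big(\frac{128\,\bar p\,2^{3j/2}R_j}{\eta N_1}\Big)^{1/2}.
\]
If $m_j\ge1$, then $w_j\le\bar w_j$. If $m_j=0$, then $\bar w_j^2>16\bar p\ge\theta_u^2$ for every cell. Hence stage $j$ is run whenever some cell has $|\theta_u|>2\bar w_j$. From $R_j\le C(\ell+j)$ and $\ell^2\le C\kappa$ we get
\begin{equation}\label{eq:wbar}
\bar w_j\le C2^j\ell^2r_*/K\le C2^j\kappa r_*/K .
\end{equation}

Suppose $G^-\ge\rho=C_2r_*$, where $C_2$ is a large constant. Write $h_u=(\theta_u)_-$ and $h=\delta q\rho$. At least one of two cases occurs.

\emph{Case 1: the cells with $h_u\le h$ have total harm at least $\rho/2$.} The sum of their $h_u$ over $\mathcal U_0$ has mean $\mu\ge q\rho/2$ and variance at most $h\mu$. It is therefore at least $q\rho/4=\delta\kappa\rho/(4K)$, except with probability $4h/\mu\le8\delta$. Also, $\pr(|\mathcal U_0|>M)\le\delta$ by Markov's inequality. By \eqref{eq:wbar} and $k\ge c\ell$, we have $Mw_0/k^2\le C\kappa r_*/K$. For large $C_2$, condition \eqref{eq:enough} then holds for the cells of $\mathcal U_0$. When the medians are accurate, stage 0 declares harm except with probability $\delta$.

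\emph{Case 2: the cells with $h_u>h$ have total harm at least $\rho/2$.} For such a cell, define $j(u)\ge0$ by $2^{j(u)}h<h_u\le2^{j(u)+1}h$. Since $h=\delta^2\kappa\rho/K$, \eqref{eq:wbar} gives $h_u>2\bar w_{j(u)}$ for large $C_2$. If $u\in\mathcal U_{j(u)}$ and its median is accurate, harm is declared. Moreover,
\[
\sum_{u:h_u>h}2^{j(u)}q\ge\frac q{2h}\cdot\frac\rho2=\frac1{4\delta}.
\]
The probability that no such cell is selected at its own stage is at most $e^{-1/(4\delta)}\le4\delta$.

Adding the failure probabilities for splitting, the medians and the cap, we find that harm is missed with probability at most $13\delta=\alpha/2$.\qed

\subsection{Proof of Theorem \ref{t:enrolllower}}

The two-point bound in the proof of Theorem \ref{t:lower} applies to adaptive designs and gives the term $n^{-1/2}$. Here write $\kappa=nK/N\le K$. If $\kappa$ is at most a constant $\kappa_0$, then $r(n,N,K)\le Cn^{-1/2}$ and we are done. Let $\kappa>\kappa_0$, with $\kappa_0$ large.

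If $N/K<\ell$, the third term of \eqref{eq:rate2} exceeds the second, and Assumption \ref{a:size} gives $\log K\le2a_0\ell$. Theorem \ref{t:lower}, applied to all $N$ units, then supplies the bound $c\min\{1,K/(N\ell)\}$. It remains to obtain the second term when $N/K\ge\ell$. In that case $\log K\le2a_0N/K$.

\emph{Reduction.} Put $\delta=(1-2\alpha)/4$. Let $p_K=1/2$, $\tau_K=1$, and $p_x=1/\{2(K-1)\}$ for $x<K$. For a large constant $C_3$, no level $x<K$ has more than $m=\lceil C_3N/K\rceil$ screened units, except with probability $\delta$. On the exceptional event, modify the design to enroll nobody and accept. This preserves the level and reduces the power by at most $\delta$.

Let $\xi_{xj}$ be the outcome of the $j$th treated unit of level $x<K$. We may generate the $\xi_{xj}$ in advance, as independent signs with means $\tau_x$. The numbers $\sigma_x$ of treated units satisfy $\sigma_x\le m$ and $\sum_x\sigma_x\le n$.

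\emph{Priors.} Let $k=\lceil\log_2(2\kappa/\delta)\rceil$, $w=(k/m)^{1/2}/60$ and $\epsilon=w/k^2$. For large $\kappa_0$ we have $k\le4\ell\le4m$, so $w\le1$. Take $\nu_0,\nu_1$ from Lemma \ref{l:prior}. For $s\in[0,1]$, draw $\tau_1,\dots,\tau_{K-1}$ independently from
\[
\bar\nu_s=\tfrac12\Delta_0+\tfrac12\{(1-s)\nu_0+s\nu_1\},
\]
where $\Delta_t$ is the unit mass at $t$. Write $E_s$ for the resulting expectation and $F(s)$ for the rejection probability.

The prior $\bar\nu_0$ is supported on $H_0$, so $F(0)\le\alpha$. Under $\bar\nu_1$, with probability at least $1-\delta$, at least $K/120$ of the effects equal $-\epsilon$. Then
\[
G\ge\epsilon/240\ge c\{K/(N\ell^3)\}^{1/2}.
\]
A test that detects this gain has $F(1)\ge1-\alpha-2\delta$.

\emph{Interpolation.} Let $g_{xs}(t)$ be the rejection probability when $\tau_x=t$ and the other effects are drawn from $\bar\nu_s$. Differentiating the product measure gives
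\[
F'(s)=\frac12\sum_{x<K}\int g_{xs}\,d(\nu_1-\nu_0).
\]
Condition on the covariates, the auxiliary randomization and the signs of all other levels. Their joint law does not involve $\tau_x$. Then $\sigma_x$ is a stopping time for $\xi_{x1},\xi_{x2},\dots$, and the decision is a function of the first $\sigma_x$ of these signs. Apply Lemma \ref{l:stop} and average over the conditioning variables. It follows that $g_{xs}$ is a polynomial whose coefficient of $t^j$, $j\ge2$, is at most
\[
30^j(m/j)^{j/2}E_s(\sigma_x\mid\tau_x=0)/m
\]
in absolute value. The terms of degree at most $k$ integrate to zero, and both priors are supported in $[-w,w]$. Thus
\[
\frac12\Big|\int g_{xs}\,d(\nu_1-\nu_0)\Big|\le\frac{E_s(\sigma_x\mid\tau_x=0)}m\sum_{j>k}2^{-j}\le\frac{2^{1-k}E_s\sigma_x}m,
\]
where the last step uses $\bar\nu_s(\{0\})\ge1/2$. Summing over $x$ gives $|F'(s)|\le2^{1-k}n/m\le2^{1-k}\kappa\le\delta$. Hence $1-2\alpha-2\delta\le F(1)-F(0)\le\delta$, a contradiction.\qed

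\section{Additional results}\label{app:add}

We use the following facts about Chebyshev polynomials.
\begin{enumerate}
\item[(a)] On $[-1,1]$, $|T_k|\le1$ and $|T_k'|\le k^2$.
\item[(b)] For $y\ge0$, $1+k^2y\le T_k(1+y)\le\cosh(k\sqrt{2y})$.
\item[(c)] If $Q$ has degree at most $k$ and $|Q|\le1$ on $[-1,1]$, then $|Q(y)|\le T_k(y)$ for $y\ge1$.
\item[(d)] The absolute values of the coefficients of such a $Q$ sum to at most $3^{k+1}$.
\end{enumerate}
Facts (a)--(c) are classical \citep{rivlin1990}. For (d), the coefficients of $Q$ in the basis $T_0,\dots,T_k$ are at most $2$ in absolute value. By the recurrence $T_{j+1}=2yT_j-T_{j-1}$, the absolute coefficients of $T_j$ sum to at most $3^j$.

\begin{lemma}\label{l:prod}
Let $|\mathcal A|\le M$, and let $|\theta_u|\le2w$ for $u\in\mathcal A$. Suppose that, given the past, each of the successive vectors $(V_{lu})_{u\in\mathcal A}$, $l=1,\dots,k$, has mean $(\theta_u)_u$ and covariance matrix at most $(w^2/4)I$. Then the statistic \eqref{eq:H} satisfies
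\[
EH\ge\frac{k^2}w\sum_{u\in\mathcal A}(\theta_u)_--2M,\qquad\var H\le100^kM .
\]
If all $\theta_u\ge0$, then $EH\le0$.
\end{lemma}

\begin{proof}
Let $F_{lu}=1-V_{lu}/w-z_l$ and $f_{lu}=1-\theta_u/w-z_l$. Iterated conditioning gives $EH=\sum_u\{T_k(1-\theta_u/w)-1\}$. The claims about the mean follow from (a) and (b).

We have $|f_{lu}|\le4$ and $E(F_{lu}^2\mid\text{past})\le17$. The $l$th martingale increment of $H$ is
\[
-\frac{2^{k-1}}w\sum_u(V_{lu}-\theta_u)\prod_{l'<l}F_{l'u}\prod_{l'>l}f_{l'u}.
\]
By the covariance bound, its second moment is at most $4^{k-1}17^{k-1}M/4$. Hence $\var H\le k\,68^{k-1}M\le100^kM$.
\end{proof}

\begin{lemma}\label{l:prior}
Let $k\ge1$, $w>0$ and $\epsilon=w/k^2$. There are probability measures $\nu_0$ on $[0,w]$ and $\nu_1$ on $\{-\epsilon\}\cup[0,w]$ with the same first $k$ moments, such that $\nu_1(\{-\epsilon\})\ge1/28$ and the common mean is at most $28\epsilon$.
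\end{lemma}

The bound on the mean is what we add to the construction of \citet{juditsky2002}. It allows the priors to act on the prevalences.

\begin{proof}
By (b) and (c), a polynomial $Q$ of degree at most $2k$ satisfies
\[
|Q(-\epsilon)|\le T_{2k}(1+2/k^2)\max_{[0,w]}|Q|\le\cosh(4)\max_{[0,w]}|Q| ,
\]
and $\cosh(4)<28$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,w]$, of total variation norm at most $28$, with $Q(-\epsilon)=\int Q\,d\omega$ for all such $Q$. Consider the polynomial
\[
\Phi(t)=\frac{1-T_k(1-2t/w)}{2k^2t/w}
\]
of degree $k-1$. By (a), $0\le\Phi(t)\le1$ and $t\Phi(t)\le\epsilon$ on $[0,w]$. By (b), $\Phi(-\epsilon)\ge1$.

Put $d\omega'=\Phi\,d\omega/\Phi(-\epsilon)$. Taking $Q=P\Phi$ shows that $P(-\epsilon)=\int P\,d\omega'$ for every $P$ of degree at most $k$. Let $\omega'_\pm$ be the positive and negative parts of $\omega'$, and let $\zeta$ be the mass of $\omega'_+$. The case $P=1$ shows that $\omega'_-$ has mass $\zeta-1$, so $1\le\zeta\le28$. Set
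\[
\nu_0=\omega'_+/\zeta,\qquad\nu_1=(\Delta_{-\epsilon}+\omega'_-)/\zeta .
\]
These measures have the required supports, moments and atom. Finally, $\int t\,d\nu_0\le\int t\Phi\,d|\omega|\le28\epsilon$.
\end{proof}

\begin{lemma}\label{l:roots}
For $|t|\le2$, equation \eqref{eq:roots} has $b$ real roots in $[-2,2]$, counted with multiplicity. The smallest has the sign of $t$ and satisfies $|y_1(t)|\ge|t|/(2b^2)$, and the others are positive. For each integer $j\ge0$, $\sum_vy_v(t)^j$ is a polynomial in $t$ of degree at most $\lfloor j/b\rfloor$.
\end{lemma}

\begin{proof}
The points $-\cos(v\pi/b)$, $v=0,\dots,b$, divide $[-1,1]$ into $b$ intervals, and $T_b$ maps each monotonically onto $[-1,1]$. This gives $b$ real roots, which lie in $[-2,2]$ after the shift. On the first interval, $(-1)^{b-1}T_b$ is increasing and vanishes at the interior point $-\cos\{\pi/(2b)\}$. This gives the signs, and (a) gives $|t|\le2b^2|y_1(t)|$.

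Only the constant term of \eqref{eq:roots} involves $t$. The elementary symmetric functions of the roots are therefore constant, except for the $b$th, which is affine in $t$. The $j$th power sum is homogeneous of degree $j$ in the roots. In its expression through elementary symmetric functions, the $b$th thus appears to a power of at most $\lfloor j/b\rfloor$.
\end{proof}

\begin{lemma}\label{l:stop}
Under $E_t$, let $\xi_1,\xi_2,\dots$ be independent signs with mean $t$. Let $\sigma\le m$ be a stopping time, and let $\phi\in[0,1]$ be a function of $\xi_1,\dots,\xi_\sigma$. Then $E_t\phi=\sum_jg_jt^j$ is a polynomial in $t$, and
\[
|g_j|\le30^j\Big(\frac mj\Big)^{j/2}\frac{E_0\sigma}m,\qquad j\ge2 .
\]
\end{lemma}

\begin{proof}
Write $\prod_{i\le\sigma}(1+z\xi_i)=\sum_j\Gamma_jz^j$ and $B=\sum_{i\le\sigma}\xi_i$. At $z=t$ the product is the stopped likelihood ratio, so $g_j=E_0(\phi\Gamma_j)$.

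For complex $z$, $|1+z\xi_i|^2\le\exp(2\xi_i\operatorname{Re}z+|z|^2)$. The product is therefore at most $\exp(|z||B|+|z|^2\sigma/2)$ in modulus. For $\sigma\ge1$, Cauchy's estimate on the circle of radius $j/(|B|+\sqrt{j\sigma})$ gives
\begin{equation}\label{eq:cauchy}
|\Gamma_j|\le e^{3j/2}j^{-j}(|B|+\sqrt{j\sigma})^j\le e^{3j/2}j^{-j}2^{j-1}\{|B|^j+(j\sigma)^{j/2}\}.
\end{equation}
This also holds when $\sigma=0$.

For $y>0$, optional stopping gives $E_0\{\cosh(yB)(\cosh y)^{-\sigma}\}=1$. Hence
\[
E_0\big[\{\cosh(yB)-1\}(\cosh y)^{-\sigma}\big]=E_0\{1-(\cosh y)^{-\sigma}\}\le y^2E_0\sigma/2 .
\]
Since $(\cosh y)^\sigma\le e^{y^2m/2}$, we obtain $E_0\{\cosh(yB)-1\}\le y^2e^{y^2m/2}E_0\sigma/2$. Now use $|v|^j/j!\le2(\cosh v-1)$, valid for $j\ge2$, and take $y^2=j/m$. This yields the first of the bounds
\[
E_0|B|^j\le je^{j/2}(jm)^{j/2}\frac{E_0\sigma}m,\qquad E_0(j\sigma)^{j/2}\le(jm)^{j/2}\frac{E_0\sigma}m .
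\]
The second follows from $\sigma\le m$. Substituting both in \eqref{eq:cauchy} gives
\[
E_0|\Gamma_j|\le j(2e^2)^j(m/j)^{j/2}E_0\sigma/m .
\]
The result follows because $j\le2^j$ and $4e^2<30$.
\end{proof}

\end{document}
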